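# Polynomial Datalog Rewritings over Extended ER Schemata, with Finite or Unrestricted Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Entity-Relationship (EER) schemata give rise to key and inclusion dependencies that interact. Calì and Martinenghi rewrote conjunctive queries over such schemata into Datalog, but their rewriting depends on a parameter of the data and assumes that infinite models are admitted. We construct, in polynomial time and from the schema and the query alone, a Datalog program that computes the certain answers over *finite* models, on every database that extends to such a model. The same construction works for unrestricted models. The program uses two auxiliary constants and predicates of polynomial arity. Relationships may have any arity, and we also allow composite keys, arbitrary minimum cardinalities and disjointness. Under both semantics, query answering is PTIME-complete in data complexity and EXPTIME-complete in combined complexity. It becomes undecidable if keys are replaced by unary functional dependencies.

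**Keywords:** Extended ER model, Dependencies, Finite Models, Datalog Rewriting

## 1 Introduction

A conceptual schema often implies facts that a database does not record. Queries over such incomplete data are answered by their *certain answers*, which hold in every completion of the data that obeys the schema.

Calì and Martinenghi (2010) studied this problem for EER schemata, which have mandatory and functional participation and is-a among both entities and relationships. They captured these schemata by *conceptual dependencies* (CDs). Their central theorem rewrites a conjunctive query into a Datalog program that returns its certain answers. The theorem has three limitations.

First, the program depends on the size $\lambda_D$ of the largest connected part of the database, and polynomial data complexity follows only for bounded $\lambda_D$. The program simulates an initial segment of the chase, and the depth of that segment cannot be made independent of the data (Martinenghi 2013). Second, no polynomial bound on the size of the program is obtained. Third, completions may be infinite. Calì and Martinenghi show that finite completions give different answers, and they do not treat that case further.

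The first limitation is known to be avoidable for binary relationships without attributes, by results on Horn description logics (Eiter et al. 2012). Finite models are harder, because they impose counting constraints on the whole database. The published polynomial-time results for finite query answering that we know do not cover the interaction of keys with is-a among relationships (Rosati 2008; Ibáñez-García et al. 2014; Amarilli and Benedikt 2020). With that interaction, the best published data complexity bound we know is coNP, for binary predicates (Pratt-Hartmann 2009).

Our task is therefore the following.

- We are given dependencies $\Sigma$, a conjunctive query $q$, and a choice between finite and unrestricted models.
- Without seeing the data, we must produce a Datalog program in polynomial time.
- On every consistent database, the program must return exactly the certain answers.

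Our contributions are these.

(a) We solve this task for a class that contains all CDs, with no bound on arities (Theorem 4). The class also has composite keys, minimum cardinalities written in binary, disjointness, and Horn rules that act within a tuple. The program uses two auxiliary constants and predicates of polynomial arity.

(b) The main step is a locality theorem (Theorem 2). After a normalization of the dependencies, every consequence about the data follows by iterating valid rules with cubically many atoms. This includes consequences that rest on global counting in finite models.

(c) We obtain tight complexity bounds for both semantics, and show that keys cannot be generalized to functional dependencies (Propositions 1 and 2).

Section 2 fixes notation and Section 3 defines the dependencies. Section 4 develops the model constructions that take the place of the chase. Section 5 gives the rewriting, and Section 6 discusses related work.

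## 2 Preliminaries and notation

**Databases.** A schema $\mathcal R$ is a finite set of predicates. Nullary predicates are called *flags*, and one of them is $\bot$. The $i$-th *position* of a predicate $r$ is written $r[i]$. A database $M$ is a finite or countable set of facts, and $\mathrm{dom}(M)$ is its set of constants. Distinct constants denote distinct objects. We write $M|_A$ for the facts of $M$, flags included, whose constants all lie in $A$. The letter $D$ always denotes a finite database without flags.

The *support* of an atom is the set of its arguments. An atom is *narrow* if its support has one element, as in $e(c)$ or $r(c,c,c)$, and *wide* if its support has more.

**Integrity constraints.** An inclusion dependency (ID) $r[\bar X]\subseteq s[\bar Y]$ requires the projection of $r$ on $\bar X$ to be contained in that of $s$ on $\bar Y$. It is *unary* if $|\bar X|=1$, and *full-width* if each side lists every position of its predicate once. A key dependency (KD) $\mathit{key}(r)=K$, with $K\neq\emptyset$, forbids two distinct $r$-facts that agree on $K$. The size of a set of dependencies includes its schema, with arities written in unary.

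**Datalog and conjunctive queries.** Datalog programs are positive, function-free and range-restricted. They may contain constants and have no built-in predicates. Their evaluation is in PTIME for a fixed program and in EXPTIME in general (Dantsin et al. 2001).

A conjunctive query (CQ) is a single rule with a nonempty, flag-free body over $\mathcal R$. Head variables may repeat. A *match* in $M$ is a homomorphism from the body to $M$, and its *answer* is the image of the head.

**Querying incomplete data.**

**Definition 1 (Certain answer).** A *model* of $\Sigma$ is a database that satisfies $\Sigma$, with $\bot$ treated as an ordinary flag. A *solution* for $D$ is a model that contains $D$ and not $\bot$. A tuple is a *certain answer* to $q$ if it is an answer to $q$ in every solution. Under the *finite semantics* only finite models are admitted. Under the *unrestricted semantics* all models are admitted.

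We fix one of the two semantics throughout. Under the finite semantics, the words "model", "solution" and (from Section 4) "network" always refer to finite objects.

If $D$ has no solution, every tuple is certain. Otherwise certain answers contain only constants of $D$, since the other constants of a solution can be renamed.

**Definition 2 (Rewriting).** A *clash* is the flag $\bot$ or a fact $\mathit{eq}(c,d)$ with $c\ne d$. A Datalog program with output predicates $\mathit{goal}$, $\mathit{eq}$ and $\bot$ is a *rewriting* of $q$ under $\Sigma$ if, for every $D$:

1. $D$ has a solution if and only if the program derives no clash from $D$;
2. if $D$ has a solution, the derived $\mathit{goal}$-tuples are exactly the certain answers to $q$.

We assume that $q$ has no constants. This loses nothing: constants can be replaced by new head variables and selected by one final rule.

**Products.** The product $M_1\times\dots\times M_k$, for $k\ge1$, has $k$-tuples as constants. It contains a fact or flag exactly when each $M_i$ contains its $i$-th projection. If all factors contain $D$, we identify each $c\in\mathrm{dom}(D)$ with $(c,\dots,c)$. The product then contains $D$, and the projections are homomorphisms that fix $\mathrm{dom}(D)$.

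## 3 The Conceptual Model

In the relational encoding of Calì and Martinenghi (2010), entities are unary predicates and relationships have arity at least two. CDs consist of the following.

1. *Typing:* one ID $r[i]\subseteq e[1]$ for each position of each relationship.
2. *Is-a:* IDs between entities, and full-width IDs between relationships, with any permutation of the positions.
3. *Mandatory participation:* IDs $e[1]\subseteq r[i]$, where $e$ is the entity that types $r[i]$.
4. *Functional participation:* KDs $\mathit{key}(r)=\{i\}$.
5. *Attributes:* an attribute of a $k$-ary non-attribute predicate $r$ is a $(k+1)$-ary predicate $a$ with $a[1,\dots,k]\subseteq r[1,\dots,k]$. It is *mandatory* if the converse ID is present, and *functional* if $\mathit{key}(a)=\{1,\dots,k\}$ is present. It occurs in no other dependency.

**Example 1.** Let $r$ and $s$ be binary relationships on an entity $e$, with
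$$s[1,2]\subseteq r[1,2],\qquad e[1]\subseteq s[2],\qquad \mathit{key}(r)=\{1\}.$$
Every finite model satisfies $|e|\le|s|\le|r|\le|e|$, and hence $s=r$. For $D=\{r(c,d)\}$, the fact $s(c,d)$ is therefore certain under the finite semantics. It is not certain under the unrestricted semantics, where $c$ and $d$ can each be the end of an infinite $s$-chain.

We work with a larger class. The extra rules will also serve to encode parts of the query.

**Definition 3 (Block dependencies, extended CDs).** A *block dependency* (BD) is one of the following.

1. A *local rule* $\alpha\leftarrow\varphi$. This is a constant-free Datalog rule whose body has no flags. If $V$ is its set of variables, some body atom has support $V$, and every atom of the rule is narrow, has support $V$, or is a flag in the head.
2. A *minimum cardinality* $(e,r[i],m)$, with $e$ unary and $m\geq 1$ written in binary. It requires each $c$ with $e(c)$ to occur at position $i$ of at least $m$ facts of $r$.
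3. A KD of any width. A predicate may have several KDs.

A set of *extended conceptual dependencies* (ECDs) consists of BDs together with attributes as in item 5 above.

Typing and is-a are local rules, and mandatory participation is a minimum cardinality with $m=1$. Every set of CDs is thus a set of ECDs. Disjointness is expressed by local rules with head $\bot$. Any unary ID can be expressed with one new unary predicate.

**Lemma 1.** For ECDs, a product of models is a model, and a product of solutions for $D$ is a solution for $D$.

*Proof.* Local rules, IDs and KDs are checked componentwise. The number of $r$-facts with a given constant at position $i$ is the product of the corresponding numbers in the factors. ∎

We now remove attributes and large cardinalities. Given ECDs $\Sigma$, let $\Sigma_0$ result from deleting the attribute dependencies and lowering every minimum cardinality above 2 to 2. Attribute predicates stay in the schema. Let $D_0$ be $D$ together with $r(\bar c)$ for each $a(\bar c,d)\in D$ such that $a$ is an attribute of $r$.

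Call a non-head variable of $q$ *removable* if it occurs only as the last argument of atoms of one mandatory attribute. For each set $Y$ of removable variables, form a CQ as follows. For each $y\in Y$, unify the tuples $\bar x$ of all atoms $a(\bar x,y)$, and replace these atoms by $r(\bar x)$, where $a$ is an attribute of $r$. Let $Q$ be the set of CQs so obtained. It can be listed in exponential time, and its members have no more atoms or variables than $q$.

**Lemma 2.** $D$ has a $\Sigma$-solution if and only if $D$ satisfies the attribute KDs and $D_0$ has a $\Sigma_0$-solution. In that case, a tuple $\bar c$ over $\mathrm{dom}(D)$ is a certain answer to $q$ if and only if, in every $\Sigma_0$-solution for $D_0$, it is an answer to some member of $Q$.

*Proof.* A $\Sigma$-solution for $D$ is a $\Sigma_0$-solution for $D_0$. In it, every answer to a member of $Q$ is an answer to $q$, because the removed attributes are mandatory.

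Conversely, let $M$ be a $\Sigma_0$-solution for $D_0$, and let $D$ satisfy the attribute KDs. If $2^k$ is at least every minimum cardinality of $\Sigma$, the power $M^k$ satisfies the original cardinalities. Delete from $M^k$ all attribute facts outside $D$. For each mandatory attribute $a$ of $r$, and each fact $r(\bar c)$ that now lacks an $a$-value, add $a(\bar c,d)$ with its own new constant $d$. The result $M^+$ is a $\Sigma$-solution.

Take a match of $q$ in $M^+$ with answer over $\mathrm{dom}(D)$, and let $Y$ be the set of variables sent to new constants. Each new constant occurs exactly once in $M^+$. So the variables of $Y$ are removable, and the match respects the unifications made for $Y$. The corresponding member of $Q$ has the same answer in $M^k$, and by projection in $M$. ∎

## 4 Query Answering with Networks

We cut models into small pieces and show that the pieces can be reconnected freely. In this section $\Sigma$ is a set of BDs whose minimum cardinalities are at most 2. Its size $n$ bounds the arities, the lengths of its rules, and the numbers of predicates, positions and KDs.

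### 4.1 Construction of models

The *colour* of a constant $c$ in a database is the set of predicates $r$ of positive arity for which $r(c,\dots,c)$ holds.

**Definition 4 (Block, port, star).** A *block* is a flag-free database $b$ that has at least one wide fact, and whose wide facts all have support $\mathrm{dom}(b)$. The *port* of $b$ at $c\in\mathrm{dom}(b)$ records:

- the colour of $c$;
- the KDs that it *claims*, namely each $\mathit{key}(r)=K$ such that some wide $r$-fact of $b$ has $c$ at all positions of $K$;
- for each position $r[i]$, its *count*, which is the number of wide $r$-facts of $b$ with $c$ at position $i$, truncated at 2.

A port is *free* if it claims no KD. The *profile* of $b$ is the multiset of its ports. A *star* is a colour together with a multiset of ports of that colour. Containment between stars means equality of colours and containment of multisets.

A database $M$ has one block for each support $X$ of a wide fact. It consists of the facts of $M$ with support $X$ and the narrow facts of $M$ over $X$.

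The next notions are relative to a set $Z$ of flags. A block $b$ is *legal* if $b\cup Z$ satisfies the local rules and the KDs. A star of colour $t$ is *legal* if:

- (S1) $Z\cup\{r(c,\dots,c): r\in t\}$ satisfies the local rules;
- (S2) no KD is claimed by two of its ports;
- (S3) for each minimum cardinality $(e,r[i],m)$ with $e\in t$, the counts of its ports at $r[i]$, plus 1 if $r\in t$, sum to at least $m$.

**Definition 5 (Network).** A *network* is an at most countable bipartite multigraph with *element nodes*, labelled by colours, and *block nodes*, labelled by blocks. A node labelled $b$ has exactly one edge for each $c\in\mathrm{dom}(b)$. This edge carries the port of $b$ at $c$ and leads to an element node of the same colour. The star of an element node consists of its colour and the ports on its edges. A network is *legal* if all its blocks and stars are legal. A profile or star is *realizable* if it occurs in a legal network.

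A database $M$ has a network $G(M)$, which joins each block to its constants. If $M$ is a model whose flags lie in $Z$, then $G(M)$ is legal. Disjoint unions of legal networks are legal.

A block may have exponentially many facts, and a star arbitrarily many ports. Only a small part of either matters.

**Lemma 3.**

(a) Every block $b$ contains a block $b^-$, called a *trace*, with the same constants and at most $4n^2$ facts, such that every block between $b^-$ and $b$ has the same ports as $b$.

(b) Let $S$ be a multiset of ports in which no KD is claimed twice. Then $S$ has a *base* $S^-\subseteq S$ of at most $3n$ ports, with the following property. Every port of $S\setminus S^-$ is free, and at each position where it has positive count, the counts of $S^-$ sum to at least 2.

(c) Adding free ports of the right colour to a legal star keeps it legal. If a legal star contains the multiset sum $S^-+T$, with $T\subseteq S\setminus S^-$, then removing $T$ keeps it legal.

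*Proof.* For (a), keep for each of the at most $n$ constants its narrow facts, one wide fact per claimed KD, and up to two wide facts per position to witness the count. For (b), keep all ports that are not free. For each position, also keep two ports with positive count there, or all such ports if there are fewer. Part (c) follows from (b) and (S1)–(S3). ∎

To turn a network into a database we must remove short cycles. A *cover* of a multigraph $G$ is a multigraph $G'$ with a graph map $\phi:G'\to G$ that sends the edges at each node $v$ bijectively to the edges at $\phi(v)$. Two parallel edges count as a cycle of length 2.

A subgraph $H$ is *$g$-separated* in $G'$ if, once the edges of $H$ are deleted, there is no cycle of length at most $g$, and no path of length at most $g$ between distinct nodes of $H$.

**Lemma 4.** Let $H$ be a finite subgraph of an at most countable bipartite multigraph $G$, and let $g\ge 4$. There is an at most countable cover $\phi:G'\to G$, finite if $G$ is finite, such that $H$ is a $g$-separated subgraph of $G'$ and $\phi$ is the identity on $H$.

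*Proof.* We first increase the girth. Take as nodes the pairs $(v,S)$, where $v$ is a node and $S$ is a finite set of edges of $G$. For each edge $e=uv$, with $u$ on the first side, join $(u,S)$ to $(v,S\mathbin{\triangle}\{e\})$. This is a cover. A cycle in it projects to a closed walk without backtracking that uses each edge an even number of times. The edges of such a walk contain a cycle of $G$, so the girth at least doubles. By iteration we obtain a cover $C$ of girth greater than $g+2$.

For each node $v$ of $H$, take a separate copy $C_v$ of $C$ and a node $\hat v$ of $C_v$ above $v$. Let $e=uv$ be an edge of $H$. Its lift at $\hat u$ ends in a node $v_e$ of $C_u$, and its lift at $\hat v$ ends in a node $u_e$ of $C_v$. Delete these two lifts, and insert an *inner* edge $\hat u\hat v$ and an *outer* edge $u_ev_e$, both above $e$. Doing this for all $e$ gives a cover $G'$. The nodes $\hat v$ and the inner edges form a copy of $H$, which we identify with $H$. Since $C$ has no parallel edges, the outer edges are pairwise disjoint and avoid $H$.

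Call $\hat u$ and the nodes $v_e$ in $C_u$ the *terminals* of $C_u$. Any two of them were joined by at most two deleted edges.

Consider a cycle, or a path between distinct nodes of $H$, that uses no inner edge. It cannot consist of outer edges alone. Take in it a maximal run of original edges, which lies in one copy of $C$. This run is either a cycle or a path between distinct terminals. In both cases, adding at most two deleted edges yields a cycle of $C$. So the run has more than $g$ edges. ∎

**Lemma 5.** Let $F$ be a finite database with flag set $Z$ that satisfies the KDs. Suppose that $G(F)$ is a subnetwork of a legal network $G$, and let $g\geq4$. Then there is a model $M$ such that $M|_{\mathrm{dom}(F)}=F$ and $G(F)$ is $g$-separated in $G(M)$. If $G=G(M_0)$ for a database $M_0\supseteq F$, there is also a homomorphism $M\to M_0$ that fixes $\mathrm{dom}(F)$.

*Proof.* Apply Lemma 4 with $H=G(F)$, and lift the labels to $G'$. Covers preserve stars, so $G'$ is legal. By separation, every cycle of length at most 4 lies in $H$. Hence $G'$ has no parallel edges, and two block nodes with two common neighbours both belong to $H$. In particular, distinct block nodes have distinct sets of neighbours.

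Let the element nodes be the constants of $M$. Put into $M$ the flags $Z$, the narrow facts prescribed by the colours, and a copy of each block label, transported along the edges of its node. These copies are exactly the blocks of $M$. Thus $G(M)$ is $G'$, apart from isolated nodes of empty colour. A block node outside $H$ has at most one neighbour in $H$, so $M|_{\mathrm{dom}(F)}=F$. The covering map gives the required homomorphism.

It remains to check $\Sigma$. Minimum cardinalities hold by (S3). A match of the body of a local rule lies within one block or within the narrow facts on one constant. Its head therefore holds, by legality of the block or by (S1).

Finally, suppose that two distinct facts violate a KD. They do not lie in a common block, since blocks are legal. So they are wide facts of different blocks. If the key positions hold a single constant, both blocks claim the KD at that constant, contrary to (S2). Otherwise the blocks share two constants. Then both facts lie in $F$, which satisfies the KDs. ∎

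**Lemma 6.** Let $F$ be a finite database with legal blocks. Then $G(F)$ is a subnetwork of a legal network if and only if each profile in $G(F)$ is realizable and each star in $G(F)$ is contained in a realizable star.

*Proof.* Necessity is clear. For sufficiency, take a separate witnessing network for each block $b$ and each constant $c$ of $F$, and form their disjoint union. Call the witnessing nodes $\hat b$ and $\hat c$. Since $\hat b$ has the profile of $b$, we may relabel it by $b$ without changing the port on any edge.

For each pair with $c\in\mathrm{dom}(b)$, choose an edge at $\hat c$ that carries the port of $b$ at $c$. By containment, different edges can be chosen for different $b$. The edge of $\hat b$ for $c$ carries the same port. Exchange the element endpoints of these two edges.

No edge takes part in two exchanges, and no star changes. The network therefore stays legal, and the nodes $\hat b$ and $\hat c$ now form a copy of $G(F)$. ∎

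### 4.2 Query answering and networks

We next decide atomic consequences by counting ports. The rewriting will apply this test only to databases of size polynomial in $n$.

**Theorem 1.** Let $\Sigma$ be a set of BDs with minimum cardinalities at most 2, and let $E$ be a set of facts and flags over $\mathrm{dom}(D)$. Under either semantics, one can decide in time exponential in the size of $(\Sigma,D,E)$ whether some model contains $D$ and is disjoint from $E$.

*Proof.* Add to $D$ any set of flags, any set of narrow facts over $\mathrm{dom}(D)$, and, for each support of a wide fact of $D$, at most $4n^2$ facts with that support. Close the result under the local rules. Call the closure $F$ a *candidate* if it satisfies the KDs and is disjoint from $E$. All candidates can be listed in exponential time. Local rules create no new supports of wide facts, so a candidate has at most $|D|$ blocks.

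We claim that the required model exists if and only if, for some candidate $F$, the network $G(F)$ is a subnetwork of a network that is legal for the flags of $F$.

Sufficiency is Lemma 5. For necessity, let $M$ be such a model. Add to $D$ the flags of $M$, its narrow facts over $\mathrm{dom}(D)$, and a trace of each block of $M$ that contains a wide fact of $D$. The closure $F$ lies in $M$, so it is a candidate. Each of its blocks lies between a trace and the corresponding block of $M$. Relabelling these nodes of $G(M)$ by the blocks of $F$ changes no port, and the claim follows.

Fix a candidate. By Lemma 6, we must decide which profiles are realizable, and which stars with at most $|D|$ ports are contained in realizable stars. Introduce the following unknowns:

- $x_s$ for each legal star $s$ with at most $|D|+3n$ ports;
- $y_\pi$ for each profile $\pi$ of a legal block;
- $z_p$ for each free port $p$ (for other ports, put $z_p=0$).

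There are $2^{O(n)}$ ports, so the stars can be listed in exponential time. So can the profiles: by Lemma 3(a), each is the profile of a legal block obtained by closing at most $4n^2$ facts under the local rules with non-flag heads.

Write $s(p)$ and $\pi(p)$ for multiplicities, and require for every port $p$:
$$z_p+\sum_s s(p)\,x_s=\sum_\pi \pi(p)\,y_\pi, \tag{1}$$
$$z_p>0\ \Longrightarrow\ x_s>0\text{ for some }s\text{ with the colour of }p. \tag{2}$$
Values range over $\mathbb N$ under the finite semantics and over $\mathbb N\cup\{\aleph_0\}$ otherwise.

A legal network gives a satisfying assignment. Reduce each star to a base, keeping in addition up to $|D|$ prescribed ports at one chosen node. The reduced stars are legal by Lemma 3(c). Let $x$ count these stars, $y$ the profiles, and $z$ the removed ports.

Conversely, a satisfying assignment gives a legal network. Create $x_s$ element nodes with star $s$, and $y_\pi$ legal block nodes with profile $\pi$. Attach the $z_p$ extra ports to a node provided by (2). For each $p$, equation (1) gives a bijection between the occurrences of $p$ at element nodes and at block nodes. These bijections define the edges.

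It therefore suffices to find the unknowns that are positive in some satisfying assignment. Start with all unknowns *alive*. Repeatedly *kill*, that is, fix at 0:

- each $z_p$ for which no alive $x_s$ has the colour of $p$;
- under the finite semantics, each unknown that vanishes in all nonnegative rational assignments satisfying (1), with the killed unknowns at 0;
- under the unrestricted semantics, each unknown occurring in an equation (1) whose other side has no alive unknown, ignoring terms with coefficient 0.

Killed unknowns vanish in every satisfying assignment. When the process stops, one satisfying assignment makes all alive unknowns positive. Under the finite semantics, add a rational witness for each of them and clear denominators. Under the unrestricted semantics, give them all the value $\aleph_0$. By linear programming, the process is polynomial in the size of the system, and hence exponential overall. ∎

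## 5 Answering Queries by Rewriting

We first build a rewriting that has exponentially many rules, each of polynomial length. We then compress it.

### 5.1 Query rewriting

**Encoding the dependencies.** Let $\Sigma$ and $n$ be as in Section 4. Consider constant-free Datalog rules with a nonempty, flag-free body over $\mathcal R$, whose head is an atom over $\mathcal R$ (possibly a flag) or an atom $\mathit{eq}(X,Y)$. Such a rule is *valid* if it holds in every model, with $\mathit{eq}$ read as equality. Validity depends on the semantics. In Example 1, $s(X,Y)\leftarrow r(X,Y)$ is valid only under the finite one.

**Definition 6.** The program $P(\Sigma)$ consists of all valid rules with at most $17n^3$ body atoms, up to renaming of variables.

**Lemma 7.** $P(\Sigma)$ can be listed in exponential time.

*Proof.* There are exponentially many rules to test. A rule is invalid exactly when, after some identification of variables, a model contains its body, read as a database, and falsifies its head. Apply Theorem 1 to each identification. For an equality head, require that its two sides remain distinct and take $E=\emptyset$. For any other head, let $E$ consist of that head. ∎

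**Theorem 2 (Locality).** Let $\Sigma$ be a set of BDs with minimum cardinalities at most 2. Under either semantics, $D$ has a solution if and only if $P(\Sigma)$ derives no clash from $D$. In that case, let $F$ be the least fixpoint of $P(\Sigma)$ over $D$, without its $\mathit{eq}$-facts. Then every solution contains $F$, and some solution $M$ satisfies $M|_{\mathrm{dom}(D)}=F$.

*Proof.* All rules are valid. Hence every solution contains $F$, and a clash excludes solutions.

Suppose that no clash is derived, and let $Z$ be the set of flags of $F$. The local rules belong to $P(\Sigma)$, and so do the KDs, written with $\mathit{eq}$-heads. Thus $F$ satisfies both, and its blocks are legal. We verify the conditions of Lemma 6.

*Models for small parts of $F$.* Let $B\subseteq F\setminus Z$ be nonempty, with at most $17n^3$ facts. We claim that there is a model $M_B$ with
$$B\subseteq M_B|_{\mathrm{dom}(B)}\subseteq F. \tag{3}$$

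Let $\alpha$ be a fact, flag or equality over $\mathrm{dom}(B)$ that is not in the fixpoint. Reading constants as variables, the rule $\alpha\leftarrow B$ is invalid. So there are a model and a homomorphism from $B$ into it under which $\alpha$ fails. There are finitely many such $\alpha$, and $\bot$ is one of them.

Take the product of these models, which is a model by Lemma 1. The combined homomorphism from $B$ falsifies every such $\alpha$. In particular it falsifies all equalities between distinct constants, so it is injective. Renaming gives (3). The flags of $M_B$ lie in $Z$, so $G(M_B)$ is legal.

If $B$ contains a trace of a block $b$ of $F$, then by (3) the block of $M_B$ on $\mathrm{dom}(b)$ lies between that trace and $b$. It therefore has the same ports as $b$. Taking $B=b^-$ shows that every profile in $G(F)$ is realizable.

*Stars.* Fix $c\in\mathrm{dom}(F)$, and let $S$ be the multiset of its ports in $G(F)$. No KD is claimed twice in $S$, since $F$ satisfies the KDs. Choose a base $S^-$, and let $J$ be a set of blocks at $c$ that supplies it.

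Let $B_0$ consist of the narrow facts of $F$ on $c$ and a trace of each block in $J$. For each block $b\notin J$ at $c$, put $B_b=B_0\cup b^-$. These sets are nonempty and have at most
$$n+(3n+1)\cdot4n^2\le17n^3$$
facts. In $M_{B_0}$ and in each $M_{B_b}$, the constant $c$ has the same colour as in $F$. Its star in $G(M_{B_0})$ contains $S^-$. Its star in $G(M_{B_b})$ contains $S^-$ and, in addition, the port $p_b$ of $b$ at $c$.

Form the disjoint union of these finitely many networks. For each $b\notin J$ at $c$, detach the additional edge carrying $p_b$ from the node $c$ of $G(M_{B_b})$, and attach it to the node $c$ of $G(M_{B_0})$. By Lemma 3(c), each star that loses a port stays legal, and so does the star that receives them. The receiving star now contains $S$.

Lemma 6 therefore applies, and Lemma 5 gives a model $M$ with $M|_{\mathrm{dom}(D)}=F$. It is a solution because $\bot\notin F$. ∎

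**Encoding the query.** We return to ECDs $\Sigma$ and a CQ $q$, with $\Sigma_0$, $D_0$ and $Q$ as in Lemma 2. Reading its body as a database, each CQ $q'$ has a network $G(q')$.

**Definition 7 (Split).** A *split* is a pair $\theta=(q_\theta,V)$ such that:

1. $q_\theta$ results from a member of $Q$ by identifying variables;
2. $V$ is a set of variables of $q_\theta$ that contains all head variables;
3. deleting from $G(q_\theta)$ the block nodes whose variables all lie in $V$ leaves a forest $T_\theta$, in which each tree contains at most one variable of $V$.

A *$\theta$-match* is a match of $q_\theta$ that sends $V$ into $\mathrm{dom}(D)$.

Splits exist, since $V$ may contain all variables, and they can be listed in exponential time. The next lemma shows that one split serves for all solutions.

**Lemma 8.** Let $\bar c$ be a tuple over $\mathrm{dom}(D)$. Suppose that, in every $\Sigma_0$-solution for $D_0$, it is an answer to some member of $Q$. Then there is a split $\theta$ such that every such solution has a $\theta$-match with answer $\bar c$.

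*Proof.* Suppose not. For each split $\theta$, choose a solution that has no $\theta$-match with answer $\bar c$. Their product $M_0$ is a solution. By projection, it has no such match for any split.

Let $F=M_0|_{\mathrm{dom}(D)}$, and let $g\ge4$ be at least twice the number of variables of $q$. Lemma 5, applied to $G(M_0)$, gives a solution $M$ in whose network $G(F)$ is $g$-separated, and a homomorphism $M\to M_0$ that fixes $\mathrm{dom}(D)$.

Some member of $Q$ has a match in $M$ with answer $\bar c$. Identify the variables that have the same image, obtaining $q'$ with an injective match. Let $V$ be the set of variables sent into $\mathrm{dom}(D)$. The match embeds the graph $G(q')$ into $G(M)$, and it sends every block with a variable outside $V$ to a node outside $G(F)$. Paths and cycles of $G(q')$ have length at most $g$. By separation, $(q',V)$ is therefore a split. Composing the match with $M\to M_0$ gives a contradiction. ∎

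Fix a split $\theta$. Root each tree of $T_\theta$ at its variable in $V$, or at any variable if it has none in $V$. Introduce a unary predicate $A_b$ for each block node $b$ of $T_\theta$. For a variable $v$, let $\psi_v$ be the conjunction of the narrow atoms of $q_\theta$ on $v$ and the atoms $A_b(v)$ for the children $b$ of $v$.

Let $\Sigma_\theta$ extend $\Sigma_0$ by the following rules.

- For each block node $b$ with parent $v$ and children $w_1,\dots,w_k$:
$$A_b(v)\leftarrow \text{the wide atoms of }b,\ \psi_{w_1},\dots,\psi_{w_k}.$$
- For each root $u\notin V$, with a new flag $f_u$: the rule $f_u\leftarrow\psi_u$.

These are local rules, and $\Sigma_\theta$ has polynomial size.

Let $q_\theta^\circ$ be the rule that has the head of $q_\theta$, and whose body consists of the wide atoms of $q_\theta$ over $V$, all $\psi_v$ for $v\in V$, and all flags $f_u$. The variables of this body are exactly those of $V$.

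**Lemma 9.** Suppose that $D_0$ has a $\Sigma_0$-solution. Let $F_\theta$ be the least fixpoint of $P(\Sigma_\theta)$ over $D_0$, without its $\mathit{eq}$-facts. Then $\bar c$ is an answer to $q_\theta^\circ$ in $F_\theta$ if and only if every $\Sigma_0$-solution for $D_0$ has a $\theta$-match with answer $\bar c$.

*Proof.* Close a $\Sigma_0$-solution $M$ under the new rules. The result is a $\Sigma_\theta$-solution, so it contains $F_\theta$ by Theorem 2. By induction from the leaves, it contains $A_b(d)$ only if the part of $q_\theta$ at and below $b$ has a match that sends the parent of $b$ to $d$. Here the narrow atoms on the parent are excluded, since they are checked in the parent's $\psi$. Likewise, $f_u$ holds only if the tree of $u$ has a match. Sibling subtrees share only their parent, and different trees are disjoint, so these matches combine. Hence a match of $q_\theta^\circ$ in $F_\theta$ extends to a $\theta$-match in $M$.

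Conversely, we have just seen that $D_0$ has a $\Sigma_\theta$-solution. By Theorem 2, it has one whose restriction to $\mathrm{dom}(D)$ is $F_\theta$. Dropping the new predicates gives a $\Sigma_0$-solution, so it has a $\theta$-match $h$ with answer $\bar c$. By induction from the leaves, the new rules force every $\psi_v$ at $h(v)$, and every flag $f_u$. So $h$ restricts to a match of $q_\theta^\circ$ in $F_\theta$. ∎

Define the program $P^{q,\Sigma}$ as follows.

1. For $\theta=0$ and for each split $\theta$, take a copy of $P(\Sigma_\theta)$ with all predicates superscripted by $\theta$. Load $D_0$ into it by the rules $r^\theta(\bar X)\leftarrow r(\bar X)$ for the non-flag predicates $r\in\mathcal R$, and $r^\theta(\bar X)\leftarrow a(\bar X,Y)$ for the attributes $a$ of $r$.
2. For each split $\theta$, add $q_\theta^\circ$ with superscripted body and with head predicate $\mathit{goal}$.
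3. Add $\bot\leftarrow\bot^0$ and $\mathit{eq}(X,Y)\leftarrow\mathit{eq}^0(X,Y)$. For each functional attribute $a$, add $\mathit{eq}(Y,Y')\leftarrow a(\bar X,Y),a(\bar X,Y')$.

**Theorem 3.** For ECDs $\Sigma$, a CQ $q$ and either semantics, $P^{q,\Sigma}$ is a rewriting of $q$ under $\Sigma$. Its rules have polynomial length, and it can be listed in exponential time.

*Proof.* Condition 1 of Definition 2 follows from Lemma 2 and from Theorem 2 for $\Sigma_0$. Suppose that $D$ has a solution. A $\theta$-match yields a match of a member of $Q$ with the same answer. So, by Lemmas 2 and 8, $\bar c$ is certain exactly when, for some split $\theta$, every $\Sigma_0$-solution for $D_0$ has a $\theta$-match with answer $\bar c$. By Lemma 9, this holds exactly when $\mathit{goal}(\bar c)$ is derived. The bounds follow from Definition 6 and Lemma 7. ∎

### 5.2 Elimination of the exponential blow-up

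We store the rules of $P^{q,\Sigma}$ as tuples of bits and execute them with a single rule. The tuples themselves are generated by a small program.

**Lemma 10.** From $(\Sigma,q)$ and the choice of semantics, one can construct in polynomial time a Datalog program with constants $0$ and $1$ that computes, on every $D$, the same relations $\mathit{goal}$, $\mathit{eq}$ and $\bot$ as $P^{q,\Sigma}$.

*Proof.* Choose a polynomial $\ell$ that bounds the arities, the numbers of variables and body atoms per rule, and the number of bits needed to number the predicates. Number the input and output predicates first, and write $\langle\cdot\rangle$ for binary codes.

Use variables $X_1,\dots,X_\ell$, and let $X_0$ stand for the constant $0$. Pad every atom to $\ell$ arguments with $X_0$, and every body to $\ell$ atoms by repetition. A padded rule is described by a bit string $\bar B$ of fixed polynomial length. For each atom $j\in\{0,\dots,\ell\}$, where atom $0$ is the head, $\bar B$ lists its predicate number $\bar P_j$ and the indices $\bar I_{j1},\dots,\bar I_{j\ell}$ of its arguments.

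*Generating the rules.* By Theorem 3, a fixed deterministic one-tape Turing machine decides from $(\Sigma,q,\bar B)$ whether $\bar B$ describes a rule of $P^{q,\Sigma}$. It takes fewer than $2^h$ steps, for a polynomial $h$. We use the standard simulation of such machines in Datalog (Dantsin et al. 2001), carrying $\bar B$ as a parameter.

Times $\bar T$ and tape cells $\bar C$ are $h$-tuples of bits, whose successor relation and order are defined by $O(h)$ rules. For each cell content $\gamma$, including the state if the head is present, there is a predicate $\mathit{cell}_\gamma(\bar B,\bar T,\bar C)$. Polynomially many rules write the input and the blanks at time $0$, for all bit strings $\bar B$ at once. A fixed number of rules implement the transitions. Finally, $\mathit{code}(\bar B)$ is derived when an accepting state appears.

*Executing the rules.* Define $\mathit{val}$ to hold of $0$ and of the constants of $D$. Add
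$$\mathit{sel}(\langle i\rangle,X_1,\dots,X_\ell,X_i)\leftarrow \mathit{val}(X_1),\dots,\mathit{val}(X_\ell)\qquad(0\le i\le\ell).$$
For each input predicate $r$, add $\mathit{holds}(\langle r\rangle,\bar U,0,\dots,0)\leftarrow r(\bar U)$. With $\bar Y_j=Y_{j1},\dots,Y_{j\ell}$, add the rule
$$\mathit{holds}(\bar P_0,\bar Y_0)\leftarrow \mathit{code}(\bar B),\ \bigwedge_{j=1}^{\ell}\mathit{holds}(\bar P_j,\bar Y_j),\ \bigwedge_{j=0}^{\ell}\bigwedge_{k=1}^{\ell}\mathit{sel}(\bar I_{jk},X_1,\dots,X_\ell,Y_{jk}).$$

Consider the ground instances of this rule whose $\mathit{code}$- and $\mathit{sel}$-atoms are true. They correspond exactly to the padded ground instances of the rules of $P^{q,\Sigma}$ over $\mathrm{dom}(D)\cup\{0\}$. By induction on derivations in both directions, $\mathit{holds}$ is the padded least fixpoint of $P^{q,\Sigma}$ over $D$. Predicate numbers determine arities, so the padding is unambiguous even if $0$ or $1$ occurs in $D$. Three further rules extract the output predicates. ∎

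Theorem 3 and Lemma 10 together give our main result.

**Theorem 4.** There is a polynomial-time algorithm that takes a set $\Sigma$ of ECDs (in particular, any set of CDs), a CQ $q$, and a choice of the finite or the unrestricted semantics, and returns a Datalog program $\Pi$ such that, for every $D$ and under the chosen semantics:

1. $D$ has a solution if and only if $\Pi$ derives neither $\bot$ nor a fact $\mathit{eq}(c,d)$ with $c\neq d$;
2. if $D$ has a solution, the $\mathit{goal}$-tuples derived by $\Pi$ are exactly the certain answers to $q$.

The predicates of $\Pi$ have polynomial arity, and its only constants are $0$, $1$ and those of $q$.

### 5.3 Considerations on complexity

For unrestricted models, the lower bounds below are essentially those of Artale et al. (2009), whose simulation of conjunction we reuse. We give a proof that also covers finite models.

**Proposition 1.** Under either semantics, deciding whether a tuple is a certain answer to a CQ under ECDs is PTIME-complete in data complexity and EXPTIME-complete in combined complexity. Hardness holds for atomic queries and CDs with binary relationships and no attributes.

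*Proof.* For the upper bounds, evaluate the program of Theorem 4 and look for a clash.

For the lower bounds, give each relationship two private entities equal to its projections. CDs then express all unary IDs. They also simulate two further kinds of constraints.

A *step* $A(x)\to\exists y\,(s(x,y)\wedge B(y))$, where $s$ may be read in either direction, uses a new relationship $s'$ with $s'\subseteq s$, $A\subseteq s'[1]$ and $s'[2]\subseteq B$.

A *clause* $A(x)\wedge B(x)\to C(x)$ uses new relationships $u,v,w,f,h$ with
$$A\subseteq u[1],\quad B\subseteq v[1],\quad u\subseteq f,\quad v\subseteq f,\quad \mathit{key}(f)=\{1\},$$
$$u[2]\subseteq w[2],\quad v\subseteq h,\quad w\subseteq h,\quad \mathit{key}(h)=\{2\},\quad w[1]\subseteq C.$$
If $A(x)$ and $B(x)$ hold, the first key gives a $y$ with $u(x,y)$ and $v(x,y)$. The second key then gives $w(x,y)$, and so $C(x)$. Longer premises use auxiliary entities.

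Conversely, a finite database that satisfies some steps, clauses and KDs extends to a finite model of their encoding, with no new entity facts on its constants for the original entities. Add a constant $\omega$ with all narrow facts. Let $s'$ be the part of $s$ that ends in $B$. Let $u$ and $v$ be the identity relations on $A$ and $B$, and put
$$w=\{(x,x):x\in A\cap B\}\cup\{(\omega,x):x\in A\setminus B\},\qquad f=u\cup v,\qquad h=v\cup w.$$

*Data complexity.* Evaluating monotone circuits with fan-in 2 and fan-out at most 2 is PTIME-hard (Greenlaw et al. 1995). Store $s_{ij}(x,y)$ and $O_{ij}(y)$ when the $j$-th outgoing wire of $y$ is the $i$-th input of $x$. Mark the or-gates by $\mathit{Or}$ and the true inputs by $T$. Give each $s_{ij}$ a key on each position, and use the fixed constraints
$$T(y)\wedge O_{ij}(y)\to\exists x\,(s_{ij}(x,y)\wedge T_i(x)),\qquad T_1\wedge T_2\to T,\qquad \mathit{Or}\wedge T_i\to T.$$
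The keys force each step to follow the stored wire, so $T$ is certain at every true gate. The evaluated circuit extends to a finite solution in which $T$ fails at every false gate.

*Combined complexity.* Acceptance by polynomial-space alternating machines is EXPTIME-hard (Chandra et al. 1981). Assume that all computations halt and that each non-halting configuration has two moves. Entities describe the contents of each tape cell, and $D$ describes the initial configuration on one constant $c$. Relationships $s_1,s_2$ have a key on each position.

Clauses and steps give each non-halting node an $s_k$-successor marked $K_k$. They determine its $j$-th cell from cells $j-1,j,j+1$ according to move $k$. A backward step along $s_k$, from nodes with $\mathit{Acc}\wedge K_k$, marks the predecessor by $\mathit{Acc}_k$. Clauses derive $\mathit{Acc}$ from the state and from $\mathit{Acc}_1$ and $\mathit{Acc}_2$.

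The keys force all these steps to use the same successors and predecessors. So $\mathit{Acc}(c)$ is certain if the machine accepts. Otherwise the computation tree extends to a finite solution without $\mathit{Acc}(c)$. ∎

Datalog programs of bounded arity can be evaluated in NP, by guessing a derivation. Hence the arities in Theorem 4 cannot be bounded by a constant, even for binary schemata, unless NP = EXPTIME.

### 5.4 Extensions of results

**Description logics.** Theorem 4 also gives finite-model rewritings for Horn-$\mathcal{ALCHIQ}$ in normal form, with unique names and nonempty data. Axioms $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$, $A\sqsubseteq\forall r.B$ and $r\sqsubseteq s$ are local rules, and $\top$ is a unary predicate that includes every position. An axiom $A\sqsubseteq{\ge}m\,r.B$ becomes a minimum cardinality on a new subrelation of $r$ with range in $B$. An axiom $A\sqsubseteq{\le}1\,r.B$ becomes $r'(X,Y)\leftarrow A(X),r(X,Y),B(Y)$ with $\mathit{key}(r')=\{1\}$, for a new predicate $r'$.

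**Functional dependencies.** A unary functional dependency $r:i\to j$ requires $r$-facts that agree at position $i$ to agree at position $j$. Such dependencies are decidable together with unary IDs (Amarilli and Benedikt 2020), but they cannot replace keys in our setting. The proof adapts the word-problem encodings of Mitchell (1983) and Chandra and Vardi (1985).

**Proposition 2.** Under either semantics, CQ answering is undecidable for unary IDs, full-width IDs and unary functional dependencies, over predicates of arity at most 3.

*Proof.* Take finitely many equations $ab=c$ between generators, and two generators $g,g'$. It is undecidable whether the equations imply $g=g'$ in all semigroups (Post 1947), and likewise in all finite semigroups (Gurevich 1966).

Take a unary predicate $u$. For each generator $a$, take a ternary predicate $f_a$ with $f_a:1\to2$, $u[1]\subseteq f_a[1]$ and $f_a[2]\subseteq u[1]$. For each equation $ab=c$, take a ternary predicate $r$ with $u[1]\subseteq r[1]$ and the full-width IDs
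$$f_a(X,Y,Z)\leftarrow r(X,Y,Z),\quad f_b(Y,Z,X)\leftarrow r(X,Y,Z),\quad f_c(X,Z,Y)\leftarrow r(X,Y,Z).$$
Let $D=\{u(d)\}$ and $q(X)\leftarrow f_g(X,Y,Z),f_{g'}(X,Y,Z')$.

In any solution, the first two positions of the $f_a$ define transformations of $u$ that satisfy the equations. They generate a finite semigroup if the solution is finite. So $d$ is certain if $g=g'$ is implied.

Conversely, take a semigroup that satisfies the equations and has $g\neq g'$. Adjoin an identity $d$, and let $u$ be the resulting monoid. Put $f_a=\{(x,xa,z):x,z\in u\}$ and, for the equation $ab=c$, put $r=\{(x,xa,xab):x\in u\}$. This is a solution, finite if the semigroup is finite, in which $d$ is not an answer. ∎

## 6 Discussion

**Summary of results.** Certain answers to CQs over EER schemata are computed, on consistent data, by a Datalog program that is independent of the data and constructible in polynomial time. This holds for finite as well as unrestricted models, for all arities, and for all ECDs. The size bound is of theoretical interest: the compressed program still performs an exponential computation on the schema and the query when it is evaluated.

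**Related work.** Our starting point is the rewriting of Calì and Martinenghi (2010). Calì et al. (2012) analyse *separable* ER schemata, in which keys do not interact with the other constraints. We make no such assumption. For unrestricted models, Horn-$\mathcal{SHIQ}$ has PTIME data complexity, EXPTIME combined complexity and data-independent Datalog rewritings (Eiter et al. 2008, 2012). Those results concern binary predicates, and those rewritings can be exponential.

The closest results on finite models reverse cycles of dependencies, following Cosmadakis et al. (1990). Rosati (2008) does so for DL-Lite with functionality, and Ibáñez-García et al. (2014) for Horn-$\mathcal{ALCFI}$. Neither logic has role inclusions. A workshop paper of the latter authors (2013) addresses finite subsumption in Horn-$\mathcal{SHIQ}$. Amarilli and Benedikt (2020) allow any arity and all functional dependencies, but only unary IDs. Their class is incomparable with ours, and Proposition 2 shows that the two cannot be combined. Pratt-Hartmann (2009) proves coNP data complexity for finite query answering in the guarded two-variable fragment with counting.

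Several of our tools come from earlier work.

- Counting types by linear systems follows Lenzerini and Nobili (1990), Lutz et al. (2005) and Pratt-Hartmann (2009). The last paper also splices data into a model assembled from star types.
- Removing short cycles from finite models follows Otto (2004) and Pratt-Hartmann (2009).
- Splitting a query and replacing its trees by unary predicates is standard (Calvanese et al. 1998; Lutz 2008).
- The program of all small valid rules is in the spirit of the canonical programs of Feder and Vardi (1998).
- Bit tuples are used to obtain small Datalog programs by Ortiz et al. (2010), Gottlob et al. (2014) and Ahmetaj et al. (2020).

To our knowledge, the new ingredient is Theorem 2, together with the polynomial-size traces and bases that make it work for unbounded arity. It needs no explicit axiomatization of finite implication.

**Future work.** It would be useful to have a direct calculus that generates only the necessary rules of $P(\Sigma)$. Another question is which schemata and queries admit nonrecursive rewritings under the finite semantics.

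## References

Ahmetaj, S., Ortiz, M., and Šimkus, M. 2020. Polynomial rewritings from expressive description logics with closed predicates to variants of Datalog. *Artificial Intelligence* 280.

Amarilli, A. and Benedikt, M. 2020. Finite open-world query answering with number restrictions. *ACM TOCL* 21. arXiv:2003.02521.

Artale, A., Calvanese, D., Kontchakov, R., and Zakharyaschev, M. 2009. The DL-Lite family and relations. *JAIR* 36.

Calì, A., Gottlob, G., and Pieris, A. 2012. Ontological query answering under expressive Entity-Relationship schemata. *Information Systems* 37.

Calì, A. and Martinenghi, D. 2010. Querying incomplete data over extended ER schemata. *TPLP* 10.

Calvanese, D., De Giacomo, G., and Lenzerini, M. 1998. On the decidability of query containment under constraints. In *PODS*.

Chandra, A., Kozen, D., and Stockmeyer, L. 1981. Alternation. *JACM* 28.

Chandra, A. and Vardi, M. 1985. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Computing* 14.

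Cosmadakis, S., Kanellakis, P., and Vardi, M. 1990. Polynomial-time implication problems for unary inclusion dependencies. *JACM* 37.

Dantsin, E., Eiter, T., Gottlob, G., and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33.

Eiter, T., Gottlob, G., Ortiz, M., and Šimkus, M. 2008. Query answering in the description logic Horn-SHIQ. In *JELIA*.

Eiter, T., Ortiz, M., Šimkus, M., Tran, T.-K., and Xiao, G. 2012. Query rewriting for Horn-SHIQ plus rules. In *AAAI*.

Feder, T. and Vardi, M. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Computing* 28.

Gottlob, G., Rudolph, S., and Šimkus, M. 2014. Expressiveness of guarded existential rule languages. In *PODS*.

Greenlaw, R., Hoover, H. J., and Ruzzo, W. 1995. *Limits to Parallel Computation*. Oxford University Press.

Gurevich, Y. 1966. The word problem for certain classes of semigroups. *Algebra i Logika* 5.

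Ibáñez-García, Y., Lutz, C., and Schneider, T. 2013. Finite model reasoning in Horn-SHIQ. In *DL Workshop*.

Ibáñez-García, Y., Lutz, C., and Schneider, T. 2014. Finite model reasoning in Horn description logics. In *KR*.

Lenzerini, M. and Nobili, P. 1990. On the satisfiability of dependency constraints in entity-relationship schemata. *Information Systems* 15.

Lutz, C. 2008. The complexity of conjunctive query answering in expressive description logics. In *IJCAR*.

Lutz, C., Sattler, U., and Tendera, L. 2005. The complexity of finite model reasoning in description logics. *Information and Computation* 199.

Martinenghi, D. 2013. On the dependency on the size of the data when chasing under conceptual dependencies. arXiv:1312.2355.

Mitchell, J. 1983. The implication problem for functional and inclusion dependencies. *Information and Control* 56.

Ortiz, M., Rudolph, S., and Šimkus, M. 2010. Worst-case optimal reasoning for the Horn-DL fragments of OWL 1 and 2. In *KR*.

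Otto, M. 2004. Modal and guarded characterisation theorems over finite transition systems. *Annals of Pure and Applied Logic* 130.

Post, E. 1947. Recursive unsolvability of a problem of Thue. *J. Symbolic Logic* 12.

Pratt-Hartmann, I. 2009. Data-complexity of the two-variable fragment with counting quantifiers. *Information and Computation* 207.

Rosati, R. 2008. Finite model reasoning in DL-Lite. In *ESWC*.
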